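# Polynomial Rewriting and Approximate Minimization of the Weights of Ground LP<sup>MLN</sup> Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Answer Set Programming and its probabilistic extension LP<sup>MLN</sup>, strong equivalence determines when one part of a program may be exchanged for another. For LP<sup>MLN</sup> it consists of a logical condition and a weight condition. We study the weight condition for ground programs with real weights. Let $\theta=\log 2/\log(3/2)<1.71$. Firstly, we show that whenever two programs with $s$ rules in total satisfy the weight condition, this can be derived by $O(s^\theta)$ applications of one splitting law and four bookkeeping laws. The bound is independent of the number of atoms. Secondly, we show that sound replacements of bounded size can require $\Omega(s^{1.05})$ steps. Thirdly, we give a randomized polynomial-time simplifier for rational weights. Its output is always strongly equivalent to its input and has, in expectation, at most $(q+1)^\theta$ rules of nonzero weight, where $q$ is the minimum over all strongly equivalent programs. Rules with nonempty heads are retained with weight zero. Finally, we deduce that the succinct and ordinary versions of Nullstellensatz and Sherali–Adams with twin variables are polynomially equivalent in monomial size, and that Nullstellensatz with twin variables polynomially simulates the proof system Hitting.

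## 1. Introduction

In Answer Set Programming (ASP) [8], two programs are strongly equivalent if no context can tell them apart [13]. The notion is the basis of program simplification [6]. A simplifier needs transformations that can be recognized from the text of the rules, and this has motivated the search for syntactic conditions. Lin and Chen [14] posed the $k$-$m$-$n$ problems, which ask when $m$ rules may be replaced by $n$ rules in the presence of $k$ others. Wong [18] gave a complete inference system for disjunctive programs.

LP<sup>MLN</sup> [12] attaches weights to ASP rules, in the manner of Markov logic, and defines a probability distribution on stable models. Lee and Luo [11] and Wang et al. [17] showed that a replacement preserves this distribution in every context exactly when two conditions hold. One is logical and is called semi-strong equivalence. The other says that the total weight of the violated rules changes by a constant. Zhang, Zhang, Feng and Wang [19] developed an automatic method for the $k$-$m$-$n$ problems of the logical condition. They set the weights aside, as a first step towards the probabilistic notion.

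Two questions about the weights are central to such an approach. Can every valid change of weights be carried out by a short sequence of small syntactic steps? Can a nearly smallest weighted program be found efficiently? We answer both for ground programs with real weights. Throughout the paper,
$$\theta=\frac{\log 2}{\log (3/2)}=1.7095\ldots$$

Firstly, we prove that a fixed set of five laws derives every instance of the weight condition on $s$ rules in $O(s^\theta)$ steps (Theorem 6). The only substantial law splits a constraint on one atom. This reduces every weighted $k$-$m$-$n$ problem to its logical part. The splitting law is familiar from MaxSAT resolution [2, 10], but the direct completeness argument splits on all atoms and takes exponentially many steps. That the weight condition is decidable in polynomial time follows from algebraic identity testing [16, 7]. What is new is the existence of short local derivations.

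Secondly, we prove that linear length is impossible. Some programs need $\Omega(s^{1.05})$ steps even if all sound replacements of a fixed size are allowed (Theorem 8).

Thirdly, we give a randomized polynomial-time simplifier for rational weights (Theorem 12). If some strongly equivalent program has $q$ rules of nonzero weight, the output has at most $(q+1)^\theta$ such rules in expectation, however large the input is. For programs consisting of constraints, which are the ground clausal Markov logic networks, this bounds the size of the whole output. For unweighted ASP constraints, no guarantee depending only on the optimum is possible unless $\mathsf{NP}=\mathsf{ZPP}$.

Finally, we compare the results with related work and draw consequences for propositional proof systems (Corollary 14). In particular, the system Hitting, which Filmus et al. [7] simulated by Extended Frege, is polynomially simulated by Nullstellensatz with twin variables.

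The upper bounds come from one observation. An atom occurs in a constraint positively, negatively, or not at all, and any one of these three forms can be expressed by the other two. We always eliminate the rarest form. The simplifier has to imitate this choice for an optimal program that it cannot see. It does so by a bounded search and one random bit per atom.

## 2. Preliminaries

### 2.1 Syntax

A ground rule $r$ has the form
$$h(r)\leftarrow pb(r),\ \mathit{not}\ nb(r),$$
where the disjunctive head $h(r)$, the positive body $pb(r)$ and the negative body $nb(r)$ are finite sets of atoms. A *constraint* is a rule with empty head. We write it as $\leftarrow B$, where $B$ is a set of literals. The body $B$ is *contradictory* if it contains both $a$ and $\mathit{not}\ a$ for some atom $a$.

A *program* is a finite multiset of weighted ground rules $w:r$, and union adds multiplicities. Weights are real numbers of either sign. In statements about algorithms they are rational. As in [19], there are no infinite weights. A *constraint program* contains only constraints.

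### 2.2 Semantics

A set $X$ of atoms *violates* $r$ if $pb(r)\subseteq X$ and $(h(r)\cup nb(r))\cap X=\emptyset$. The *penalty* of $X$ under a program $P$ is
$$V_P(X)=\sum_{w:r\in P,\ X\text{ violates }r} w .$$
The set $X$ is a *stable model* of $P$ if it is a stable model [8] of the ASP program formed by the rules that it does not violate. Its probability is proportional to $\exp(-V_P(X))$. Summing the weights of the satisfied rules instead gives the same distribution [11].

### 2.3 Strong Equivalences

**Definition 1.** Programs $P$ and $Q$ are *semi-strongly equivalent*, written $P\equiv_s Q$, if $P\cup R$ and $Q\cup R$ have the same stable models for every program $R$. They are *strongly equivalent*, written $P\equiv_p Q$, if $P\cup R$ and $Q\cup R$ have the same probability distribution for every $R$.

A pair $X\subseteq Y$ is a *soft HT-model* of $P$ if $X$ satisfies the reduct $\{r\}^Y$ of every rule $r$ of $P$ that $Y$ does not violate. We use the following published characterization.

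**Theorem 1** (Lee and Luo [11]; Wang et al. [17]). For programs $P$ and $Q$:

1. $P\equiv_s Q$ iff they have the same soft HT-models.
2. $P\equiv_p Q$ iff $P\equiv_s Q$ and $V_P-V_Q$ is a constant function.

We call the last requirement the *weight condition*. Soft HT-models do not depend on weights, and every pair $X\subseteq Y$ is a soft HT-model of every constraint. For constraint programs, strong equivalence is therefore exactly the weight condition.

The w-strong equivalence of [19] also fixes the normalizing constant. That constant can be adjusted by adding one constraint with a contradictory body.

## 3. Weight Transformations and Expansions

In this section we introduce the transformations, restate them in a symmetric notation, and prove the bound on which the rest of the paper depends.

### 3.1 Weight Transformations

For a rule $r$, let $c(r)$ be the constraint $\leftarrow pb(r),\ \mathit{not}\ (h(r)\cup nb(r))$. The rules $r$ and $c(r)$ are violated by the same sets.

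**Definition 2.** A *weight transformation* replaces a part of a program according to one of the following laws, in either direction. Here $c$ is a constraint.

| Law | One side | Other side | Condition |
|---|---|---|---|
| SPLIT | $w:\ \leftarrow B$ | $w:\ \leftarrow B,a$ and $w:\ \leftarrow B,\mathit{not}\ a$ | $a$ does not occur in $B$ |
| ADD | $w:c$ and $w':c$ | $(w+w'):c$ | |
| ZERO | $0:c$ | nothing | |
| CONST | $w:c$ | nothing | the body of $c$ is empty or contradictory |
| SHIFT | $w:r$ | $0:r$ and $w:c(r)$ | $h(r)\ne\emptyset$ |

**Proposition 2.** Weight transformations preserve strong equivalence.

*Proof.* Each law leaves the rules with nonempty heads unchanged apart from their weights, and changes the penalty by a constant. Apply Theorem 1. ∎

The *skeleton* and the *constraint part* of $P$ are
$$sk(P)=\{0:r \mid w:r\in P,\ h(r)\neq\emptyset\},\qquad cs(P)=\{w:c(r)\mid w:r\in P\}.$$
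At most $|P|$ applications of SHIFT turn $P$ into $sk(P)\cup cs(P)$. Moreover, $P\equiv_s sk(P)$ and $V_P=V_{cs(P)}$.

**Example 1.** Let
$$P=\{3:a\vee b,\ \ 1:a\leftarrow b,\ \ 2:b\leftarrow a\},\qquad Q=\{1:a,\ \ 2:b\}.$$
The underlying rules appear in [11, 19], and they are semi-strongly equivalent. We have $cs(Q)=\{1:\ \leftarrow \mathit{not}\ a,\ \ 2:\ \leftarrow \mathit{not}\ b\}$. Splitting the first constraint on $b$, splitting the second on $a$, and applying ADD once gives $cs(P)$. Hence $P\equiv_p Q$.

### 3.2 Terms and Cofactors

Fix atoms $a_1,\dots,a_d$ and identify sets of atoms with points $x\in\{0,1\}^d$. Define
$$e_0(t)=1-t,\qquad e_1(t)=t,\qquad e_2(t)=-1,$$
so that $e_0+e_1+e_2=0$. The letters $0,1,2$ are added modulo 3. For a *word* $u\in\{0,1,2\}^d$, put $e_u(x)=\prod_i e_{u_i}(x_i)$.

**Definition 3.** Let $G$ be an abelian group. A *term* is a pair $(w,u)$ of a coefficient $w\in G$ and a word $u$. A *list* $Z$ is a finite multiset of terms. It *represents* the function
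$$f_Z=\sum_{(w,u)\in Z} w\,e_u .$$
Its *formal sum* $\langle Z\rangle$ maps each word to the sum of the coefficients of that word in $Z$. The list $-Z$ is obtained by negating all coefficients.

For programs we take $G=\mathbb R$. A noncontradictory body is encoded by the word $u$ in which $u_i$ is $0$, $1$ or $2$ according as $a_i$ occurs negatively, occurs positively, or is absent. The constraint with this body and weight $w$ is encoded by $((-1)^t w,u)$, where $t$ is the number of letters 2 in $u$. Let $Z(P)$ be the list encoding the noncontradictory constraints of $cs(P)$. Then
$$f_{Z(P)}=V_P .$$

**Definition 4.** A *line* is a set $\Lambda=\{u,u',u''\}$ of three words that agree in all positions but one. An *expansion* along $\Lambda$ replaces a term $(w,u)$ by the two terms $(-w,u')$ and $(-w,u'')$.

Since $e_u+e_{u'}+e_{u''}=0$, an expansion preserves $f_Z$. It subtracts $w\mathbf 1_\Lambda$ from $\langle Z\rangle$ and increases $|Z|$ by one. Multiples of $\mathbf 1_\Lambda$ encode the triples
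$$w:\ \leftarrow B,a\qquad\quad w:\ \leftarrow B,\mathit{not}\ a\qquad\quad -w:\ \leftarrow B. \tag{1}$$

For $d\ge1$ and $f:\{0,1\}^d\to G$, let $f|_0$ and $f|_1$ be the restrictions to $x_1=0$ and $x_1=1$. The three *cofactors* of $f$ are
$$f^{(0)}=f|_1,\qquad f^{(1)}=-f|_0,\qquad f^{(2)}=f|_0-f|_1 .$$
For a list $Z$, let $Z_\sigma$ consist of the terms whose first letter is $\sigma$, with that letter removed.

**Lemma 3.**

1. For every letter $\tau$,
$$f=e_{\tau+2}(x_1)\,f^{(\tau+1)}-e_{\tau+1}(x_1)\,f^{(\tau+2)}. \tag{2}$$
In particular, $f=0$ iff $f^{(\tau+1)}=f^{(\tau+2)}=0$.
2. If $Z$ represents $f$, then $Z_{\sigma+1}\cup(-Z_{\sigma+2})$ represents $f^{(\sigma)}$. This list has $|Z|-|Z_\sigma|$ terms.

*Proof.* For $\tau=0,1,2$, the right side of (2) is respectively
$$f|_0+x_1(f|_1-f|_0),\qquad f|_1+(1-x_1)(f|_0-f|_1),\qquad x_1f|_1+(1-x_1)f|_0 .$$
Each of these equals $f$. Part 2 follows from $f|_0=f_{Z_0}-f_{Z_2}$ and $f|_1=f_{Z_1}-f_{Z_2}$. ∎

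The three forms of (2) are the classical Davio and Shannon expansions [3].

### 3.3 Properties of Expansions

**Lemma 4.** If $0\le\alpha\le\beta\le\gamma$ and $s=\alpha+\beta+\gamma$, then
$$(\alpha+\beta)^\theta+\tfrac12(\alpha+\gamma)^\theta+\tfrac12(\beta+\gamma)^\theta\le s^\theta. \tag{3}$$
Consequently, $(\alpha+\beta)^\theta+(\alpha+\gamma)^\theta\le s^\theta$.

*Proof.* By homogeneity, assume $s=1$. The admissible triples form a triangle with vertices
$$(0,0,1),\qquad (0,\tfrac12,\tfrac12),\qquad (\tfrac13,\tfrac13,\tfrac13).$$
The left side of (3) is convex, so it suffices to check the vertices. Its values there are $1$, $\frac12+\frac32\,2^{-\theta}$ and $2(2/3)^\theta$. The second is at most 1 because $2^\theta>3$. The third equals 1 by the definition of $\theta$. The consequence follows from $\alpha+\gamma\le\beta+\gamma$. ∎

In running times for lists, an operation is a group addition or negation, a zero test in $G$, or an elementary operation on letters and indices.

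**Theorem 5 (Expansion).** Every list $Z$ of $s$ terms can be turned, by at most $s^\theta-s$ expansions, into a list $Z^*$ such that
$$f_Z=0\quad\text{iff}\quad\langle Z^*\rangle=0 .$$
The expansions can be found, and $f_Z=0$ decided, with $O((d+1)s^\theta)$ operations. In particular, if $f_Z=0$, then
$$\langle Z\rangle=\sum_{j=1}^{t} w_j\mathbf 1_{\Lambda_j},\qquad t\le s^\theta-s, \tag{4}$$
where each $\Lambda_j$ is a line and each $w_j$ is, up to sign, a coefficient of $Z$.

*Proof.* Each expansion adds one term, so it suffices to obtain $|Z^*|\le s^\theta$. We use induction on $d$. For $d=0$, take $Z^*=Z$.

Let $d\geq1$ and $f=f_Z$. Let $\alpha\le\beta\le\gamma$ be the sizes of $Z_0,Z_1,Z_2$ in increasing order, and choose $\tau$ with $|Z_\tau|=\alpha$. Expand every term with first letter $\tau$ along the first position. The resulting terms fall into two groups.

- Those with first letter $\tau+2$ form, after removal of that letter, the list $Z_{\tau+2}\cup(-Z_\tau)$. It represents $f^{(\tau+1)}$.
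- Those with first letter $\tau+1$ form the list $Z_{\tau+1}\cup(-Z_\tau)$. It represents $-f^{(\tau+2)}$.

The groups have sizes $\alpha+\beta$ and $\alpha+\gamma$ in some order. Apply the induction hypothesis to each group, keeping the first letters fixed, and let $Z^*$ be the union of the results. By Lemma 4,
$$|Z^*|\le(\alpha+\beta)^\theta+(\alpha+\gamma)^\theta\le s^\theta .$$
The two groups have no word in common. Hence $\langle Z^*\rangle=0$ iff both formal sums vanish. By induction this holds iff $f^{(\tau+1)}=f^{(\tau+2)}=0$, and by Lemma 3 iff $f=0$.

The recursion has $d+1$ levels, each containing at most $s^\theta$ terms. The unprocessed letters of a term are a suffix of an input word, so a term can be stored as a sign and a pointer to an input term. Empty groups are discarded. The groups at the last level are the classes of equal words, and we add the coefficients in each. This gives the running time.

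Equation (4) records the expansions performed. An expansion changes a coefficient only by its sign. ∎

**Example 2.** The program containing $1:\ \leftarrow a_i$ and $1:\ \leftarrow\mathit{not}\ a_i$ for $i=1,\dots,d$ has constant penalty. Splitting every rule on every absent atom produces $d\,2^d$ rules. The procedure above replaces $1:\ \leftarrow\mathit{not}\ a_i$ by the empty constraint with weight 1 and the rule $-1:\ \leftarrow a_i$. It uses $d$ expansions in total.

## 4. Rewriting LP<sup>MLN</sup> Programs

We now bound the length of rewriting sequences from above and from below.

### 4.1 An Upper Bound

**Theorem 6.** Let $P$ and $Q$ be ground programs with $s\ge1$ rules in total over $d\ge1$ atoms. The following are equivalent.

1. $V_P-V_Q$ is constant.
2. Weight transformations turn $cs(P)$ into $cs(Q)$.
3. $O(s^\theta)$ weight transformations turn $cs(P)$ into $cs(Q)$.

The implied constant is absolute. For rational weights, these conditions can be decided deterministically with $O(ds^\theta)$ operations, and the sequence in 3 can be found in polynomial time.

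*Proof.* Clearly 3 implies 2, and 2 implies 1 because every law changes the penalty by a constant.

Put $v=V_P(\emptyset)-V_Q(\emptyset)$. Use CONST to add the empty constraint with weight $-v$ to $cs(P)$, and call the result $C$. The list
$$Z=Z(C)\cup(-Z(Q))$$
has at most $s+1$ terms. Condition 1 holds iff $f_Z=0$, which Theorem 5 decides within the stated time. Assume that it holds. Then (4) expresses $\langle Z(C)\rangle-\langle Z(Q)\rangle$ by at most $(s+1)^\theta$ lines.

Call a constraint program *reduced* if it has no contradictory body, no repeated body and no zero weight. A reduced program is determined by its formal sum. Both $C$ and $cs(Q)$ can be reduced in $O(s)$ steps by CONST, ADD and ZERO, without changing their formal sums.

Any triple (1) can be added to a reduced program, and the result reduced, in at most nine steps:

- ZERO introduces $0:\ \leftarrow B$.
- ADD replaces it by $w:\ \leftarrow B$ and $-w:\ \leftarrow B$.
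- SPLIT is applied to the first of these.
- At most three applications of ADD and three of ZERO reduce the result.

Subtracting the lines one at a time therefore leads from the reduced form of $C$ to the reduced form of $cs(Q)$. Finally, we reverse the reduction of $cs(Q)$. ∎

**Corollary 7.** Let $K$, $M$ and $N$ be ground programs with $k$, $m$ and $n$ rules.

1. $K\cup M\equiv_p K\cup N$ iff $K\cup M\equiv_s K\cup N$ and $O((m+n)^\theta)$ weight transformations turn $cs(M)$ into $cs(N)$.
2. If $sk(M)=sk(N)$, then $M\equiv_p N$ iff $O((m+n)^\theta)$ weight transformations turn $M$ into $N$. For rational weights this is decidable in polynomial time.

*Proof.* We have $V_{K\cup M}-V_{K\cup N}=V_M-V_N$, so part 1 follows from Theorems 1 and 6. For part 2, also apply SHIFT at the beginning and at the end of the sequence, and use Proposition 2 for the converse. ∎

### 4.2 A Lower Bound

One might hope to shorten the sequences by discovering larger laws. Laws of bounded size cannot make them linear. A *$b$-step* replaces a part $M$ of a program by $N$, where $|M|+|N|\le b$, in such a way that the whole program remains strongly equivalent. It may use rules with heads and new atoms.

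**Theorem 8.** For infinitely many $s$ there is a constraint program $P$ with $s$ rules and rational weights such that $P\equiv_p\emptyset$ and, for every $b$, every sequence of $b$-steps from $P$ to $\emptyset$ has length at least
$$\frac{s\,(s-1)^{1/20}}{3\,(b+1)^\theta}.$$

*Proof.* Let $\ell\ge1$ and $d=20\ell$. Distances between words are Hamming distances.

**The program.** A ball of radius $2\ell$ in $\{0,1,2\}^d$ has at most $2^{(H(0.1)+0.1)d}<2^{0.57d}$ words, where $H$ is the binary entropy function. The greedy Gilbert–Varshamov construction therefore gives more than $3^d/2^{0.57d}>2^d$ words at pairwise distance greater than $2\ell$.

Take $2^d+1$ of these words. Their functions $e_u$ lie in a rational vector space of dimension $2^d$, so they satisfy a nontrivial linear relation. Let $S$ be its support and $s=|S|\le2^d+1$. Let $P$ be the constraint program that the relation encodes. Then $V_P=0$, so $P\equiv_p\emptyset$.

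**The number of lines.** Suppose that $\langle Z(P)\rangle$ is a linear combination of $t$ lines. Additional atoms are allowed: the words of $S$ are then padded with the letter 2, which preserves their distances. Call a word *covered* if it lies on one of the $t$ lines. We claim that each $p\in S$ has at least $2^\ell$ covered words at distance exactly $\ell$.

Choose $p'_i\ne p_i$ in each position and consider the box $\prod_i\{p_i,p'_i\}$. Define
$$\varphi(u)=\begin{cases}(-1)^{\operatorname{dist}(u,p)}&\text{if $u$ is in the box and }\operatorname{dist}(u,p)<\ell,\\ 0&\text{otherwise.}\end{cases}$$
A line either misses the box or meets it in two words at consecutive distances from $p$. If the box had no covered word at distance exactly $\ell$, then $\varphi$ would sum to zero on each of the $t$ lines. This would give
$$\sum_u\varphi(u)\,\langle Z(P)\rangle(u)=0 .$$
But this sum is the nonzero coefficient of $p$, because $\varphi$ vanishes on the rest of $S$. So every such box contains a covered word at distance $\ell$. A given word at that distance belongs to a fraction $2^{-\ell}$ of the boxes, which proves the claim.

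The spheres of radius $\ell$ around the words of $S$ are disjoint, and at most $3t$ words are covered. Hence
$$3t\ge s\,2^\ell\ge s\,(s-1)^{1/20}. \tag{5}$$
By Theorem 5, some representation has $t\le s^\theta$. The first inequality in (5) thus forces $s\to\infty$ as $\ell\to\infty$.

**The number of steps.** In a $b$-step, $V_M-V_N$ is constant. By Theorem 5, $\langle Z(M)\rangle-\langle Z(N)\rangle$ is a combination of at most $(b+1)^\theta$ lines and the single word $2\cdots2$. Summing over a sequence of $j$ steps expresses $\langle Z(P)\rangle$ by at most $j(b+1)^\theta$ lines and that word. The total coefficient of the extra word is zero, since $Z(P)$ and all lines represent the zero function. Now apply (5). ∎

## 5. Simplifying LP<sup>MLN</sup> Programs

Theorem 6 connects two given programs. For simplification, the second program has to be found. For a function $f$, let $\operatorname{opt}(f)$ be the least size of a list representing it. We first define a random list of expected size at most $\operatorname{opt}(f)^\theta$, and then show how to compute it.

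### 5.1 Basic Algorithm

Fix $\kappa=(\kappa_1,\dots,\kappa_d)\in\{1,2\}^d$. For a function $f$ of $j\le d$ variables, define a list $T(f)$ and its size $L(f)$ recursively.

- If $j=0$, then $T(f)$ is empty when $f=0$, and otherwise consists of one term with coefficient $f$.
- If $j>0$, let $\mu$ be the least letter that minimizes $L(f^{(\mu)})$, and let $\nu=\mu+\kappa_j$. Apply (2), with $\tau$ the letter different from $\mu$ and $\nu$, to combine $T(f^{(\mu)})$ and $T(f^{(\nu)})$ into $T(f)$.

The combination prefixes one letter to the words of each list and negates one of the lists. Thus $T(f)$ represents $f$, and for $j>0$,
$$L(f)=L(f^{(\mu)})+L(f^{(\nu)})\ \ge\ 2L(f^{(\mu)}). \tag{6}$$
By induction, $L(f)=0$ iff $f=0$.

In words, we keep the cheapest cofactor and a random one of the other two. The random choice will spare us from evaluating both expensive cofactors.

**Lemma 9.** If $\kappa$ is uniformly random, then $\mathbb E\,L(f)\le\operatorname{opt}(f)^\theta$.

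*Proof.* We use induction on $j$. The case $j=0$ is immediate. Let $j>0$ and write $L_\sigma=L(f^{(\sigma)})$. The numbers $L_0,L_1,L_2$ and the letter $\mu$ depend only on $\kappa_1,\dots,\kappa_{j-1}$. Averaging over $\kappa_j$ gives, for every fixed letter $\lambda$,
$$\mathbb E_{\kappa_j}L(f)=\tfrac12(L_0+L_1+L_2+L_\mu)\le\tfrac12(L_0+L_1+L_2+L_\lambda).$$

Take a smallest list $Z$ for $f$. Let $\alpha\le\beta\le\gamma$ be the sizes of $Z_0,Z_1,Z_2$ in increasing order, and choose $\lambda$ with $|Z_\lambda|=\gamma$. By Lemma 3, $f^{(\lambda)}$ has a list of size $\alpha+\beta$, and the other two cofactors have lists of sizes $\alpha+\gamma$ and $\beta+\gamma$. The induction hypothesis and Lemma 4 give
$$\mathbb E\,L(f)\le(\alpha+\beta)^\theta+\tfrac12(\alpha+\gamma)^\theta+\tfrac12(\beta+\gamma)^\theta\le\operatorname{opt}(f)^\theta .\qquad ∎$$

### 5.2 Improved Algorithm

A literal evaluation of the definition visits $3^d$ cofactors. Algorithm 1 instead locates the cheapest cofactor by trying increasing budgets. The same $\kappa$ is used in all calls.

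**Algorithm 1.** $\mathrm{Find}(f,b)$, for a function $f$ of $j$ variables and a budget $b\ge1$.

1. If $f=0$, return the empty list. Otherwise, if $j=0$, return the one-term list for $f$.
2. If some cofactor is zero, let $\mu$ be the least such letter, let $T_\mu$ be empty, and go to step 5.
3. For $i=\lfloor\log_2b\rfloor$ down to $1$, call $\mathrm{Find}(f^{(\sigma)},b/2^i)$ for $\sigma=0,1,2$. Stop after the first round in which some call succeeds. Let $T_\mu$ be a shortest list returned in that round, with ties broken by the least letter $\mu$.
4. If no call in step 3 succeeded, fail.
5. Put $\nu=\mu+\kappa_j$ and call $\mathrm{Find}(f^{(\nu)},b-|T_\mu|)$. If this call fails, fail. Otherwise combine its result with $T_\mu$ by (2) and return the combination.

**Lemma 10.** $\mathrm{Find}(f,b)$ returns $T(f)$ if $L(f)\le b$, and fails otherwise. It makes at most $(j+1)b^3$ calls, including the initial one.

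*Proof.* We prove both statements by induction on $j$. They are clear when step 1 returns.

**Correctness.** Step 2 finds the letter $\mu$ of the definition whenever a cofactor is zero. Suppose that none is zero. In a round of step 3, the successful calls are exactly those whose cofactor has $L$ at most the budget of the round. The first successful round therefore identifies $\mu$ and $T(f^{(\mu)})$.

Suppose that no round succeeds. If $b<2$, then $L(f)\ge2>b$. If $b\ge2$, then all three cofactors have $L>b/2$, so $L(f)>b$ by (6). In both cases step 4 is correct.

Step 5 is correct by (6). Its budget is at least 1, because either $T_\mu$ is empty, or $b\ge2$ and $|T_\mu|\le b/2$.

**Number of calls.** If step 2 applies, there are at most $1+jb^3$ calls. Otherwise, let $t\le b/2$ be the budget of the last round performed in step 3, with $t=0$ if there is no round. The budgets double from round to round, so step 3 makes at most
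$$3j\,t^3\left(1+\tfrac18+\tfrac1{64}+\cdots\right)=\tfrac{24}{7}\,j\,t^3$$
calls. If the algorithm fails in step 4, this is at most $\frac37jb^3$.

Otherwise, let $\ell=|T_\mu|\ge1$. We have $t\le2\ell$: in the first round $t<2$, and in a later round the budget $t/2$ has already failed. Steps 3 and 5 together make at most
$$j\left(\tfrac{24}{7}\min(2\ell,\,b/2)^3+(b-\ell)^3\right)$$
calls. The expression in parentheses is at most $b^3$. Indeed, it is convex in $\ell$ on $[0,b/4]$, equals $b^3$ at $\ell=0$, equals $(\frac37+\frac{27}{64})b^3<b^3$ at $\ell=b/4$, and decreases on $[b/4,b/2]$.

In all cases the total is at most $1+jb^3\le(j+1)b^3$. ∎

**Theorem 11.** There is a randomized algorithm that takes a list $Z$ of $s\ge1$ terms over $d\ge1$ variables and an abelian group $G$, and uses $d$ random bits and $O(d^2s^{3+\theta})$ operations. It always returns a list of at most $s$ terms representing $f_Z$. The expected size of the output is at most $\operatorname{opt}(f_Z)^\theta$.

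*Proof.* Choose $\kappa$ uniformly and run $\mathrm{Find}(f_Z,s)$. Return its result if it succeeds, and $Z$ otherwise. The output has size $\min(s,L(f_Z))$, so Lemma 9 gives the bound on its expectation.

By Lemma 3, every function met in the recursion is available as a list of at most $s$ terms whose coefficients are, up to sign, those of $Z$. Each call needs at most four zero tests, which cost $O(ds^\theta)$ operations by Theorem 5. Forming cofactors and combining lists costs $O(ds)$. By Lemma 10 there are at most $(d+1)s^3$ calls. ∎

**Theorem 12 (Simplification).** For a ground program $P$ with rational weights, let $q$ be the least number of rules of nonzero weight in any program strongly equivalent to $P$. A randomized polynomial-time algorithm computes a constraint program $C$ with $|C|\le|P|$ such that
$$sk(P)\cup C\equiv_p P\quad\text{always, and}\qquad \mathbb E\,|C|\le(q+1)^\theta .$$
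It also computes a sequence of $O(|P|^\theta)$ weight transformations from $P$ to $sk(P)\cup C$. If $P$ is a constraint program, the output is just $C$.

*Proof.* We may assume that $Z(P)$ is nonempty and that $P$ contains an atom; otherwise take $C=\emptyset$. Apply Theorem 11 to $Z(P)$, and let $C$ be the constraint program encoded by the result. Then $V_C=V_P$, so $sk(P)\cup C\equiv_pP$ by Theorem 1.

Let $Q\equiv_pP$ have $q$ rules of nonzero weight. Then $V_P$ equals $V_Q$ plus a constant. Set all atoms outside $P$ to false. Each rule of nonzero weight in $Q$ contributes at most one term, and the constant contributes one more. Hence $\operatorname{opt}(V_P)\le q+1$. This argument holds even if $Q$ has irrational weights, since we may apply Lemma 9 with $G=\mathbb R$.

All coefficients computed are signed sums of input weights, with each input term used at most once. Their bit lengths, like those of the budgets, are polynomial. Corollary 7 and Theorem 6 supply the sequence of transformations. ∎

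By Markov's inequality, the best of $t$ independent runs satisfies $|C|\le2(q+1)^\theta$ with probability at least $1-2^{-t}$.

### 5.3 Discussion

**About unweighted constraints.** The guarantee of Theorem 12 has no counterpart in plain ASP.

**Proposition 13.** Let $g$ be any function. Suppose that a randomized polynomial-time algorithm, given an ASP program of constraints, always returns a strongly equivalent ASP program whose expected number of rules is at most $g(q)$, where $q$ is the minimum possible number. Then $\mathsf{NP}=\mathsf{ZPP}$.

*Proof.* Write a CNF formula as a set of constraints. Strongly equivalent ASP programs have the same classical models. If the formula is unsatisfiable, its program is strongly equivalent to the empty constraint, so $q=1$. With probability at least $1/2$, the output then has at most $2g(1)$ rules. Satisfiability of a bounded number of clauses is decidable in polynomial time. Accepting exactly when the output is this small and unsatisfiable gives $\mathsf{coNP}\subseteq\mathsf{RP}$, which implies $\mathsf{NP}=\mathsf{ZPP}$. ∎

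**About other coefficient groups.** Theorems 5 and 11 use no multiplication or division of weights. For $G=\mathbb Z/2\mathbb Z$, a list is an exclusive-or sum of products (ESOP). Theorem 11 then says that any ESOP can be converted, in randomized polynomial time, to an equivalent one whose expected number of products is at most the minimum raised to the power $\theta$.

## 6. Comparison with Related Approaches

Firstly, we compare with the methods of Lin and Chen [14] and Zhang et al. [19]. These determine a condition separately for each triple $k,m,n$, and they concern unweighted rules. Corollary 7 complements them: any such condition for semi-strong equivalence, together with the five fixed laws, gives a condition for strong equivalence. We share with [19] the idea of classifying atoms by where they occur. Here the classification is made one atom at a time, and the sizes of the classes guide the transformation.

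Secondly, the splitting law and the use of negative intermediate weights come from work on MaxSAT resolution [2, 10]. Static proofs by identities between sums of subcubes were studied by Filmus, Mahajan, Sood and Vinyals [9]. Filmus, Hirsch, Riazanov, Smal and Vinyals [7] used the identity test of Raz and Shpilka [16] to verify such proofs deterministically. They showed that the system Hitting is polynomially simulated by Extended Frege, and that tree-like resolution simulates it quasi-polynomially but not polynomially. Theorem 5 gives a polynomial simulation by a static algebraic system, as we now explain.

Use twin variables $x_i,\bar x_i$. Call a monomial *proper* if it is multilinear and contains at most one variable of each pair. For a nontautological clause $D$, let $m_D$ be the proper monomial that equals 1 exactly when $D$ is false. A *Nullstellensatz refutation* of a CNF formula $F$ is a polynomial identity
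$$1+\sum_{D\in F}g_D\,m_D+\sum_i h_i\,(x_i+\bar x_i-1)+\sum_i h'_i\,(x_i^2-x_i)=0 .$$
A *Sherali–Adams refutation*, over $\mathbb R$, may also include a nonnegative combination $J$ of monomials on the left. The *size* is the total number of monomials in the $g_D$, $h_i$, $h'_i$ and $J$.

A *succinct* refutation omits the $h_i$ and $h'_i$. It only requires $1+\sum g_Dm_D+J$ to vanish on all Boolean points with $\bar x_i=1-x_i$, where $J=0$ for Nullstellensatz. A *Hitting refutation* of $F$ is a set of weakenings of clauses of $F$ such that every assignment falsifies exactly one of them.

**Corollary 14.**

1. A succinct Nullstellensatz refutation over any field, or a succinct Sherali–Adams refutation, of size $S$ can be converted to an ordinary refutation in the same system of size at most $S+(S+1)^\theta$.
2. A Hitting refutation with $S$ clauses can be converted to a Nullstellensatz refutation with twin variables of size $O(S^\theta)$, all of whose coefficients are $\pm1$ before like terms are collected.

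*Proof.* Replace each monomial of $g_D$ and $J$ by its multilinearization. Delete those that, together with $m_D$ in the case of $g_D$, contain both variables of a pair. From each remaining monomial of $g_D$, remove the variables already present in $m_D$. These changes preserve all values on Boolean points and do not increase the size.

Now $p=1+\sum g_Dm_D+J$ is a sum of at most $S+1$ proper monomials with coefficients. Read it as a list, with $\bar x_i$ for $e_0$ and $x_i$ for $e_1$. This list represents zero, and its formal sum determines $p$ as a polynomial. A line corresponds to $\pm m\,(x_i+\bar x_i-1)$ for a proper monomial $m$. Equation (4) therefore supplies the $h_i$, with at most $(S+1)^\theta$ monomials in total, and we take $h'_i=0$. This proves part 1.

For part 2, let $F'$ be the Hitting refutation. The polynomial $1-\sum_{D\in F'}m_D$ vanishes on Boolean points, and each of its monomials $m_D$ is a multiple of the monomial of a clause of $F$. It is thus a succinct refutation with coefficients $\pm1$. Apply the same argument and the statement about coefficients in Theorem 5. ∎

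Thirdly, choosing two of the three cofactors at each node is classical in switching theory, where the resulting lists are called pseudo-Kronecker expressions [3, 4]. Optimal expressions of this kind can be computed by recursion on all three cofactors [4], which may take exponential time. Searching for the cheaper branch under a reduced budget goes back to Ehrenfeucht and Haussler [5] for decision trees and to Beame and Pitassi [1] for tree-like resolution. In those settings it gives quasi-polynomial time. The ingredients added here are the comparison with an arbitrary optimal list in Lemma 4, and the random choice between the two expensive cofactors. To our knowledge, neither the polynomial bound of Theorem 5 nor the guarantee of Theorem 11 was known before.

## 7. Conclusion

We have studied the weight condition in the strong equivalence of ground LP<sup>MLN</sup> programs with real weights. Five fixed laws derive every instance on $s$ rules in $O(s^\theta)$ steps, and steps of bounded size sometimes need $\Omega(s^{1.05})$. For rational weights, the number of rules of nonzero weight can be reduced in randomized polynomial time to at most $(q+1)^\theta$ in expectation, where $q$ is the minimum. The same expansion theorem shows that counting the multipliers of the twin-variable axioms changes Nullstellensatz and Sherali–Adams size only polynomially.

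The results do not minimize the skeleton, and they apply to rules with variables only after grounding. Three further questions remain open. The first is the exact rewriting exponent, which lies between $1.05$ and $\theta$. The second is whether Theorem 12 holds with a deterministic algorithm or with a smaller exponent. The third is whether resolution polynomially simulates Hitting [7, 15]. Our derivations use negative coefficients and do not settle it.
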